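# The limit of polynomial-time lower bounds for a quadratic facility location model with small users at up to half load

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt and Singh give a closed-form lower bound for a quadratic model that opens $B$ facilities and assigns users to them. We ask how accurate a bound can be if it may use any polynomial-time computation. Let $K$ be $B$ times the largest capacity, and let $\rho K$ be the total demand term in their formula. Assume that the $B$ largest facilities hold this demand with room for one more user each. For $\rho\le1/2$, in the limit of small users and large $B$, the best worst-case additive error is exactly $[(1-(1-1/e)\rho)^2-(1-\rho)^2]K$, unless P = NP. For equal capacities, this is the change in their formula when demand is multiplied by $1-1/e$. Below this threshold, it is NP-hard even to detect that the formula is inexact. The perspective relaxation attains the threshold for arbitrary discounting factors. To prove this, we give a rounding that spreads the coverage loss evenly enough for a quadratic objective. With equal capacities at half load, the tight approximation ratio for the cost of the open facilities is $(1+1/e)^2$ in the same limit, unless NP = RP.

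*Keywords:* quadratic integer optimization, lower bounds, hardness of approximation, randomized rounding, facility location

## 1. Introduction

We study the following model of Schmitt and Singh [16], written here without its auxiliary variables:

$$z^*=\min_{x,y}\ \sum_{j\in J}C_j\Big(1-\frac{\sum_{i\in I}w_{ij}x_{ij}}{C_j}\Big)^2\tag{1a}$$

$$\text{s.t.}\quad \sum_{i\in I}w_{ij}x_{ij}\le C_j\quad\forall j\in J,\qquad \sum_{j\in J}y_j\le B,\tag{1b}$$

$$\sum_{j\in J}x_{ij}=1\quad\forall i\in I,\tag{1c}$$

$$x_{ij}\le y_j,\qquad x_{ij},y_j\in\{0,1\}\quad\forall i\in I,\ j\in J.\tag{1d}$$

User $i$ places a load $w_{ij}=U_iP_{ij}$ on facility $j$, where $U_i>0$ is a demand and $P_{ij}\in(0,1)$ is a discounting factor. Facility $j$ has capacity $C_j>0$, and $B\le|J|$. With $g_j(\ell)=2\ell-\ell^2/C_j$, a solution with loads $\ell_j$ costs $\sum_jC_j-\sum_jg_j(\ell_j)$. We call the second sum its *saving*.

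Let $D=\sum_i\max_jw_{ij}$, and let $K_L$ be the sum of the $B$ largest capacities. For $D\le K_L$, the analytical lower bound of Schmitt and Singh [17] is

$$\underline z=\sum_{j\in J}C_j-2D+\frac{D^2}{K_L}.\tag{2}$$

Our aim is to determine how far (2) can be improved in polynomial time. Put $C_{\max}=\max_jC_j$, $w_{\max}=\max_{i,j}w_{ij}$ and $K=BC_{\max}$. We call $\rho=D/K$ the *load factor*. An instance is *$\varepsilon$-fine* if $w_{\max}\le\varepsilon C_{\max}$ and $B\ge1/\varepsilon$. Throughout, we assume

$$D+Bw_{\max}\le K_L,\tag{3}$$

which ensures feasibility (Lemma 6). We write

$$\alpha=1-\frac1e,\qquad\beta=1-\alpha^2,\qquad\phi(t)=2t-t^2,\qquad\Delta(\rho)=\phi(\rho)-\phi(\alpha\rho)=\frac{2\rho}e-\beta\rho^2.$$

For $\rho\le1/2$, we show that the best additive error on $\varepsilon$-fine instances is $(\Delta(\rho)\pm O(\varepsilon))K$, unless P = NP. At $\rho=1/2$, the error of (2) can approach $0.75K$. Polynomial time reduces this to $0.2177\ldots K$ and no further.

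Schmidt and Singh [15] prove that the model is NP-hard and develop heuristics for it. Our hardness result is a short reduction from Feige's theorem on maximum coverage [6], in the manner of Guha and Khuller [10]. Most of the work lies in matching it. Submodular maximization [14] suggests a saving of $\alpha\phi(\rho)K$ when $\phi(\rho)K$ is possible, whereas we need the larger quantity $\phi(\alpha\rho)K$. The factor $\alpha$ must therefore move inside the concave function. Independent rounding fails to achieve this because the loads fluctuate (Example 3). The tight results for concave coverage [2] place the concave function on the users, so they do not address this difficulty.

We group overlapping facilities into clusters and open at most one facility in each. The extra coverage then pays for the variance of the loads. Clustered rounding goes back to Chudak and Shmoys [4], and Bansal, Srinivasan and Svensson [1] use negative correlation within groups to beat independent rounding for a quadratic objective. We share users through a variant of fair contention resolution [7] that uses the exponential attenuation of Lee and Singla [12]. The new ingredients are the choice of clusters and the comparison of their gain with the variance.

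Section 2 proves the hardness result. Section 3 analyzes the relaxation that matches it, and Section 4 constructs feasible solutions and proves the main theorem. Section 5 gives examples, and Section 6 concludes.

## 2. A Limit on Lower Bounds

We use Feige's theorem in its equal-size form; see [5, Proposition 3.2] for an explicit statement.

**Lemma 1** ([6]). *Fix $0<\delta<1/e$. Given an integer $B$ and a family of subsets of a finite universe, each containing exactly a $1/B$ fraction of it, it is NP-hard to distinguish two cases: (i) some $B$ sets cover the universe; (ii) any $B$ sets cover at most an $\alpha+\delta$ fraction of it.*

**Theorem 1.** *Fix rationals $\rho,\varepsilon\in(0,1)$. On $\varepsilon$-fine instances with unit capacities and load factor $\rho$ that satisfy (3), it is NP-hard to distinguish*

$$z^*=\underline z\qquad\text{from}\qquad z^*\ge\underline z+(\Delta(\rho)-\varepsilon)K.$$

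*Hence, unless P = NP, no polynomial-time lower bound has error less than $(\Delta(\rho)-\varepsilon)K$ on all these instances.*

*Proof.* Apply Lemma 1 with $\delta=\varepsilon/4$. We may assume $B\ge1/\varepsilon$, since smaller budgets can be handled by enumeration. Create a facility for each set and $\lceil1/\min\{\varepsilon,1-\rho\}\rceil$ users for each element. Let $U_i=2\rho B/|I|$. Put $P_{ij}=1/2$ if the element of user $i$ belongs to set $j$, and $P_{ij}=\delta/2$ otherwise.

Then $K=B$, $D=\rho B$ and $w_{\max}\le\min\{\varepsilon,1-\rho\}$. Thus the instance is $\varepsilon$-fine, (3) holds, and $\underline z=|J|-B\phi(\rho)$.

(i) The covering sets are disjoint. Opening them gives each the load $\rho$, so $z^*=\underline z$.

(ii) The total load $A$ of any solution is at most $(\alpha+2\delta)\rho B$. By concavity, its saving is at most $B\phi(A/B)\le B\phi(\alpha\rho)+4\delta B$.

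A bound with smaller error than stated would exceed $\underline z$ in case (ii) but not in case (i). □

## 3. A Matching Lower Bound

The bound we use is the perspective relaxation [9, 11] of model (1). It is $z_R=\sum_jC_j-F_R$, where

$$F_R=\max_{x,y}\ \sum_{j\in J}y_j\,g_j\Big(\frac{\sum_iw_{ij}x_{ij}}{y_j}\Big)\tag{4a}$$

$$\text{s.t.}\quad\sum_iw_{ij}x_{ij}\le C_jy_j,\qquad\sum_jx_{ij}=1,\qquad\sum_jy_j=B,\qquad0\le x_{ij}\le y_j\le1.\tag{4b}$$

Terms with $y_j=0$ are zero. This convex program can be solved to any additive accuracy in polynomial time. Opening extra facilities is free, so $z_R\le z^*$. If $A\le D$ is the total load, the Cauchy–Schwarz inequality bounds (4a) by $2A-A^2/K_L$. Hence $z_R\ge\underline z$.

Scale the data so that $C_{\max}=1$, and fix $(x,y)$ satisfying (4b). In this section, $j$ and $k$ range only over facilities with $\sum_ix_{ij}>0$. Define

$$\xi_{ij}=\frac{x_{ij}}{y_j},\qquad L_j=\sum_i\xi_{ij}w_{ij},\qquad a_{jk}=\sum_i\xi_{ij}\xi_{ik}w_{ik},\qquad m_{jk}=\sum_i\xi_{ij}\xi_{ik}\min\{w_{ij},w_{ik}\}.$$

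Here $L_j\in(0,C_j]$ is the load that $j$ would carry if open, while $a_{jk}$ and $m_{jk}$ measure overlap. Write $L_{jk}=\max\{L_j,L_k\}$. From (4b),

$$m_{jk}\le a_{jk}\le L_k,\qquad\sum_jy_ja_{jk}=L_k.\tag{5}$$

A *clustering* is a partition of the facilities into sets $c$ with $y(c)=\sum_{j\in c}y_j\le1$. We denote the cluster of $j$ by $c(j)$. A clustering defines a random set $S$ of open facilities: independently, each cluster opens at most one member, choosing $j$ with probability $y_j$.

The first lemma finds a clustering that keeps much of the overlap inside clusters.

**Lemma 2.** *Let $M_{jk}=(1-L_{jk})m_{jk}$. There is a clustering with*

$$V:=\sum_c\sum_{j,k\in c}y_jy_kM_{jk}\ \ge\ \frac13\sum_{j,k}y_jy_k\frac{1-L_{jk}}{L_{jk}}\,m_{jk}^2.\tag{6}$$

*A clustering that satisfies (6) up to an additive $\eta>0$ can be found in time polynomial in the input size and $1/\eta$.*

*Proof.* The kernel $\min\{s,t\}$ is positive semidefinite on $[0,\infty)$, and $1-L_{jk}=\min\{1-L_j,1-L_k\}$. By the Schur product theorem, $M$ is positive semidefinite. Choose vectors with $\langle\mathbf v_j,\mathbf v_k\rangle=y_jy_kM_{jk}\ge0$. Put $\mathbf v(T)=\sum_{j\in T}\mathbf v_j$ and $V_j=\langle\mathbf v_j,\mathbf v(c(j))\rangle$. Then $V=\sum_jV_j$ and $V_j\ge\|\mathbf v_j\|^2$.

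Take a clustering that maximizes $V$. If $y(T)\le1$, we may remove the members of $T$ from their clusters and make $T$ a new cluster. This changes $V$ by

$$\|\mathbf v(T)\|^2-2\sum_{j\in T}V_j+\sum_c\|\mathbf v(T\cap c)\|^2.$$

Hence $\|\mathbf v(T)\|^2\le2\sum_{j\in T}V_j$.

Let $Q=\{\zeta:0\le\zeta_j\le1,\ \sum_jy_j\zeta_j\le1\}$. A vertex of $Q$ equals one on a set $T$ with $y(T)\le1$, and has at most one other nonzero coordinate $\zeta_l$. At such a vertex,

$$\|\mathbf v(T)+\zeta_l\mathbf v_l\|^2\le\tfrac32\|\mathbf v(T)\|^2+3\zeta_l^2\|\mathbf v_l\|^2\le3\sum_j\zeta_jV_j.$$

By convexity, it follows that

$$\sum_{j,k}\zeta_j\zeta_k\,y_jy_kM_{jk}\le3\sum_j\zeta_jV_j\qquad\forall\zeta\in Q.\tag{7}$$

For $i\in I$ and $s\ge0$, let $\zeta^{i,s}_j=\xi_{ij}$ if $w_{ij}>sL_j$, and $\zeta^{i,s}_j=0$ otherwise. Then $\zeta^{i,s}\in Q$, and

$$\sum_i\int_0^\infty\zeta^{i,s}_j\,ds=1,\qquad\sum_i\int_0^\infty\zeta^{i,s}_j\zeta^{i,s}_k\,ds\ge\frac{m_{jk}}{L_{jk}}.$$

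Summing and integrating (7) gives (6).

For the algorithm, write each of the at most $|I||J|$ distinct nonzero vectors $\zeta^{i,s}$ as a convex combination of at most $|J|+1$ vertices. List the corresponding sets $T$. Starting from singletons, make a listed set into a cluster whenever this raises $V$ by more than $\tau=\eta/|J|$. Since $0\le V\le B$, there are at most $B/\tau$ steps. At termination, the argument above applies to every $\zeta^{i,s}$ with $V_j+\tau$ in place of $V_j$. □

The next lemma shares the users among the open facilities. From now on, $\sigma=0.0853$.

**Lemma 3.** *Fix a clustering. For each outcome $S$, there is a fractional, possibly partial, assignment of users with loads $\ell_k\le L_k$, such that for every $k$,*

$$\mathbb E[\phi(\ell_k)\mid k\in S]\ \ge\ \phi(\alpha L_k)-\sigma\sum_jy_ja_{jk}^2+\frac{1-L_k}e\sum_{j\in c(k)}y_ja_{jk}.\tag{8}$$

*Proof.* Put $p_{ic}=\sum_{j\in c}x_{ij}$, so that $\sum_cp_{ic}=1$. Given $S$, consider the following experiment for user $i$.

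Each open facility $j$ independently *claims* $i$ with probability $\xi_{ij}$. A claim from cluster $c$ independently receives a time $s\in[0,1]$ with density $e^{-p_{ic}s}$. With the remaining probability, the claim is *late*. The earliest timed claim wins. If there is no timed claim, the late claim with the smallest $p_{ic}$ wins, with ties broken in a fixed order.

Assign to $k$ a fraction of user $i$ equal to its probability of winning, given $S$. This fraction is at most $\xi_{ik}$, so $\ell_k\le L_k$. Split $\ell_k=\ell'_k+\ell''_k$ into the contributions of timed and late claims. Below, $c=c(k)$ and all expectations are conditional on $k\in S$.

(i) *The mean of $\ell'_k$.* For $c'\ne c$, let $X_{ic'}(s)=\xi_{ij}\int_0^se^{-p_{ic'}t}dt$ if $c'$ opens $j$, and let $X_{ic'}(s)=0$ if it opens nothing. Then

$$\ell'_k=\sum_i\xi_{ik}w_{ik}\int_0^1e^{-p_{ic}s}\prod_{c'\ne c}\big(1-X_{ic'}(s)\big)\,ds.\tag{9}$$

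The factors are independent, and $\mathbb E[1-X_{ic'}(s)]=e^{-p_{ic'}s}$. Thus $\mathbb E\ell'_k=L_k\int_0^1e^{-s}ds=\alpha L_k$.

(ii) *The variance of $\ell'_k$.* Fix users $i,i'$, possibly equal, and a cluster $c'\ne c$. Write $p=p_{ic'}$, $p'=p_{i'c'}$, $\hat p=\max\{p,p'\}$ and $\nu=\sum_{j\in c'}y_j\xi_{ij}\xi_{i'j}$. Direct calculation gives

$$\mathbb E\big[(1-X_{ic'}(s))(1-X_{i'c'}(s'))\big]=e^{-ps-p's'}\Big[1+(\nu-pp')\int_0^se^{pt}dt\int_0^{s'}e^{p't}dt\Big].$$

Since $\nu\le\min\{p,p'\}$, we have $\nu-pp'\le\nu(1-\hat p)\le\nu(1-\hat p/2)^2$. Also,

$$\int_0^se^{pt}dt\le s\sum_{n\ge0}\frac{\hat p^n}{(n+1)!}\le\frac s{1-\hat p/2},$$

and likewise for the other integral. The bracket is therefore at most $1+\nu ss'\le e^{\nu ss'}$. Squaring (9) and multiplying over clusters yields

$$\mathbb E[(\ell'_k)^2]\le\sum_{i,i'}\xi_{ik}w_{ik}\,\xi_{i'k}w_{i'k}\;\Gamma\Big(\sum_jy_j\xi_{ij}\xi_{i'j}\Big),\qquad\Gamma(t)=\int_0^1\!\!\int_0^1e^{-s-s'+tss'}ds\,ds'.$$

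The arguments of $\Gamma$ lie in $[0,1]$. The function $\Gamma$ is convex, with

$$\Gamma(0)=\alpha^2=0.39957\ldots,\qquad\Gamma(1)=\frac1e\sum_{n\ge1}\frac1{n\cdot n!}=0.48482\ldots.$$

Hence $\Gamma(t)\le\alpha^2+\sigma t$ on $[0,1]$, and $\operatorname{Var}\ell'_k\le\sigma\sum_jy_ja_{jk}^2$.

(iii) *The mean of $\ell''_k$.* Let

$$h(p)=\frac{1-(1-p)e^p}p=\sum_{n\ge2}\frac{n-1}{n!}\,p^{n-1}.$$

The coefficients are positive, are at most $1/2$, and sum to one. So $h$ is increasing on $[0,1]$, and

$$h(p)\ge\frac p2\Big(1+\frac{2p}3\Big),\qquad(1-p)h(p)\le\min\Big\{\frac p2,\frac14\Big\}.\tag{10}$$

Fix $i$ and put $p=p_{ic}$. A claim by $k$ is late with probability $e^{-p}h(p)$. It then wins if the clusters ranked before $c$ make no claim and the other clusters make no timed claim. A cluster $c'$ makes no timed claim with probability $e^{-p_{ic'}}$. It makes no claim with probability $1-p_{ic'}=e^{-p_{ic'}}(1-p_{ic'}h(p_{ic'}))$. Thus a claim by $k$ is late and wins with probability

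$$\frac{h(p)}e\prod_{c'\text{ before }c}\big(1-p_{ic'}h(p_{ic'})\big)\ \ge\ \frac{h(p)}e\big(1-(1-p)h(p)\big)\ \ge\ \frac p{2e}.$$

The first inequality holds because the earlier $p_{ic'}$ are at most $p$ and sum to at most $1-p$. The second follows from (10), using the bound $p/2$ when $p\le1/2$ and the bound $1/4$ otherwise. Summing over users gives $\mathbb E\ell''_k\ge\frac1{2e}\sum_{j\in c}y_ja_{jk}$.

Finally, $\phi'\ge2(1-L_k)$ on $[0,L_k]$. Therefore

$$\mathbb E\phi(\ell_k)\ge\phi(\mathbb E\ell'_k)-\operatorname{Var}\ell'_k+2(1-L_k)\,\mathbb E\ell''_k,$$

which gives (8). □

The gain in (8) can fall short of the variance when a facility is heavily loaded, or when a user's weights differ across facilities. In both situations the relaxation itself falls short of the saving assumed by (2). The following inequalities let us use that shortfall.

**Lemma 4.** *For $0\le r\le1/2$, put*

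$$b=\frac2e-2\beta r,\qquad q(u)=\frac{\beta(u-r)^2}u,\qquad\psi(u)=2\sigma-\frac{2(1-u)}{3eu}.$$

*Then, for $0<v\le u\le1$, (i) $2\sigma u\le b+q(u)$, and (ii) $v\,\psi(u)\le q(u)+q(v)$.*

*Proof.* We have $\beta>0.6$ and $b\ge2/e-\beta=e^{-2}>0.135$.

(i) If $u\le3/4$, then $2\sigma u<0.128<b$. Otherwise $q(u)\ge0.6/16$, so $b+q(u)>0.172>2\sigma$.

(ii) If $u\le1/2$, then $\psi(u)<0$. Otherwise, put $d=u-1/2$ and $t=d^2/u\le d/2$. We claim that $\psi(u)\le\beta t(2-t)$. Since

$$u\psi(u)=\Big(2\sigma+\frac2{3e}\Big)d-\Big(\frac1{3e}-\sigma\Big),$$

it suffices to show

$$0.416\,d-0.0373\le0.6\,d^2(2-t).\tag{11}$$

For $d\le1/5$, we have $t\le2/35$, so the right side is at least $1.165d^2$. Then (11) holds because $0.416^2<4\cdot1.165\cdot0.0373$. For $1/5\le d\le1/2$, the derivative of the right side is

$$0.6(4d-4dt+t^2)\ge2.4\,d(1-d/2)\ge0.432>0.416,$$

so (11) continues to hold. This proves the claim. It follows that

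$$q(v)-v\psi(u)\ge\beta\Big((1-t)^2v+\frac{r^2}v-2r\Big)\ge-2\beta rt\ge-\beta t\ge-q(u).$$

The second step is the arithmetic–geometric mean inequality. The last two steps use $r\le1/2$. □

For any $S\subseteq J$, let $F(S)$ be the largest saving of a fractional, possibly partial, assignment to $S$ that respects the capacities.

**Proposition 1.** *For a clustering that satisfies (6),*

$$\sum_ky_kg_k(L_k)-\mathbb EF(S)\le\big(\Delta(\rho)+\beta(\rho-\tfrac12)_+^2\big)K.$$

*If (6) holds only up to $\eta$, the right side increases by at most $\eta$.*

*Proof.* Use the notation of Lemma 4 with $r=\min\{\rho,1/2\}$. Since $C_k\le1$, we have $g_k(L_k)-g_k(\ell)\le\phi(L_k)-\phi(\ell)$ for $0\le\ell\le L_k$. Also, $(1-L_k)a_{jk}\ge M_{jk}$. Lemma 3 therefore bounds the left side by

$$\sum_ky_k\Delta(L_k)+\sigma\sum_{j,k}y_jy_ka_{jk}^2-\frac Ve.\tag{12}$$

We have the identity $\Delta(L)=\beta r^2+bL-Lq(L)$, and

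$$D-\sum_ky_kL_k\ \ge\ \sum_{i,j,k}x_{ij}x_{ik}(w_{ik}-w_{ij})_+\ =\ \sum_{j,k}y_jy_k(a_{jk}-m_{jk}).$$

Together with (5) and (6), these facts bound (12) by $\beta r^2B+bD+\sum_{j,k}y_jy_kR_{jk}$, where

$$R_{jk}=\sigma a_{jk}^2-b(a_{jk}-m_{jk})-q(L_k)a_{jk}-\frac{1-L_{jk}}{3eL_{jk}}\,m_{jk}^2.$$

By Lemma 4(i), this expression is nonincreasing in $a_{jk}$ on $[0,L_k]$. Replacing $a_{jk}$ and $a_{kj}$ by $m_{jk}$ gives

$$R_{jk}+R_{kj}\le m_{jk}\big(m_{jk}\psi(L_{jk})-q(L_j)-q(L_k)\big)\le0.$$

The last inequality is immediate if $\psi(L_{jk})\le0$. Otherwise, it follows from Lemma 4(ii) and $m_{jk}\le\min\{L_j,L_k\}$. Finally, $K=B$ and $\beta r^2B+bD=(\Delta(\rho)+\beta(\rho-r)^2)K$. A shortfall of $\eta$ in (6) adds $\eta/e$ to this bound. □

## 4. A Rounding Upper Bound

The random set of Section 3 meets the budget only in expectation, and its assignment is fractional. Two lemmas repair these defects.

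Schmitt and Singh [17] ask whether their model is submodular. We need this property only for $F$. For linear objectives, the corresponding result is due to Fleischer [8].

**Lemma 5.** *The function $F$ is monotone and submodular.*

*Proof.* Monotonicity is clear. Dualizing the user constraints gives

$$F(S)=\min_{\lambda\ge0}\ \sum_i\lambda_i+\sum_{j\in S}H_j(\lambda),\qquad H_j(\lambda)=\max_i\max_{0\le\ell\le C_j}\Big(g_j(\ell)-\frac{\lambda_i\ell}{w_{ij}}\Big).$$

Each $H_j$ is a maximum of nonincreasing functions of single coordinates. Thus, for the coordinatewise minimum and maximum,

$$H_j(\lambda\wedge\mu)=\max\{H_j(\lambda),H_j(\mu)\},\qquad H_j(\lambda\vee\mu)\le\min\{H_j(\lambda),H_j(\mu)\}.$$

Let $\lambda$ and $\mu$ be optimal for $S$ and $T$. Using $\lambda\vee\mu$ for $S\cup T$ and $\lambda\wedge\mu$ for $S\cap T$ gives $F(S\cup T)+F(S\cap T)\le F(S)+F(T)$. □

**Lemma 6.** *Assume (3). Given $S$ with $|S|=B$, one can find in polynomial time a feasible solution of model (1) with saving at least $F(S)-D/B-2Bw_{\max}$.*

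*Proof.* Compute loads $\ell_j$ that attain $F(S)$. As in [13], take a basic solution of

$$\sum_iw_{ij}x_{ij}=\ell_j\quad\forall j\in S,\qquad\sum_{j\in S}x_{ij}+s_i=1\quad\forall i\in I,\qquad x,s\ge0.$$

It has at most $|I|+B$ positive variables, so at most $B$ users are split. Unassign those users. Since $g'_j\le2$, this loses at most $2Bw_{\max}$.

Now insert the unassigned users one at a time into any open facility with room. Insertions do not decrease the saving. If a user fits nowhere, every open facility has load above $C_j-w_{\max}$. The open capacity is then less than $D+Bw_{\max}\le K_L$. In that case, exchange the smallest open facility for the largest closed one, unassign the displaced users, and continue. Each exchange raises the open capacity, and a facility brought in never leaves. Hence there are at most $B$ exchanges.

If there is no exchange, we are done. Otherwise, let $S'$ be the open set just before the last one. The facility that leaves has capacity at most $D/B+w_{\max}$. Every other member of $S'$ saves at least $C_j-w_{\max}$, because $g_j(\ell)\ge\ell$ on $[0,C_j]$. The final saving is therefore at least $\sum_{j\in S'}C_j-D/B-Bw_{\max}$. The claim follows from $\sum_{j\in S'}C_j\ge\sum_{j\in S}C_j\ge F(S)$. □

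Algorithm 1 combines these steps.

**Algorithm 1** (Clustered rounding)

1. Solve model (4) to obtain $(x,y)$.
2. Find a clustering by Lemma 2. Make each remaining facility with $y_j>0$ a singleton cluster.
3. Independently in each cluster $c$, choose a representative $j$ with probability $y_j/y(c)$, and set $y'_j=y(c)$. Set all other entries of $y'$ to zero.
4. Apply randomized pipage rounding to $y'$ to obtain $B$ facilities.
5. Assign the users by Lemma 6.

**Theorem 2.** *Every instance that satisfies (3) has*

$$\underline z\le z_R\le z^*\le z_R+\big(\Delta(\rho)+\beta(\rho-\tfrac12)_+^2\big)K+\frac DB+2Bw_{\max}.\tag{13}$$

*For any $\eta>0$, Algorithm 1 can be run in time polynomial in the input size and $1/\eta$. It then returns a feasible solution whose expected cost is at most the right side of (13) plus $\eta K$.*

*Proof.* The first two inequalities were shown in Section 3.

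For the third, we use the following property of randomized pipage rounding [3]. Given $y'\in[0,1]^J$ with integer sum $B$, it returns in polynomial time a random set of size $B$. For every submodular function, the expected value of this set is at least that of independent sampling with probabilities $y'$.

Step 3 followed by independent sampling produces the random set of Section 3, possibly with additional facilities. By Lemma 5, the expected value of $F$ after Step 4 is at least $\mathbb EF(S)$. Proposition 1 and Lemma 6 now give (13).

For the running time, carry out Steps 1 and 2 to additive accuracy $\eta K/2$ each. This suffices because Proposition 1 holds for every feasible $(x,y)$. □

With equal capacities $C$, the closed facilities contribute the constant $(|J|-B)C$ to the objective. We call the remainder the *open-facility cost*.

**Corollary 1.** *Fix rationals $\rho,\varepsilon\in(0,1/2]$, and consider $\varepsilon$-fine instances with load factor $\rho$ that satisfy (3).*

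*(i) The error of $z_R$ is at most $(\Delta(\rho)+3\varepsilon)K$. Unless P = NP, no polynomial-time lower bound always has error below $(\Delta(\rho)-\varepsilon)K$.*

*(ii) Let $\gamma=(1-\alpha\rho)^2/(1-\rho)^2$. For equal capacities, the open-facility cost has a randomized polynomial-time approximation with expected ratio $\gamma+12\varepsilon$. Unless NP = RP, no constant ratio below $\gamma-4\varepsilon$ is possible. At $\rho=1/2$, we have $\gamma=(1+1/e)^2$.*

*Proof.* We have $D/B+2Bw_{\max}\le5\varepsilon K/2$, so (i) follows from Theorems 1 and 2.

For (ii), bound (2) shows that the optimal open-facility cost is at least $K(1-\rho)^2\ge K/4$. Also, $\gamma=1+\Delta(\rho)/(1-\rho)^2$. Theorem 2 with $\eta=\varepsilon/2$ gives the stated ratio. The two cases of Theorem 1 differ by a factor of at least $\gamma-4\varepsilon$. By Markov's inequality, a smaller expected ratio would distinguish them with one-sided error. □

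## 5. Examples

The following examples have unit capacities, small users and load factor $\rho\le1/2$. In each, $P_{ij}=1/2$ for the facilities that user $i$ *prefers*, and $P_{ij}\to0$ for all others.

**Example 1** (the error of the analytical bound). Let all users prefer the same single facility. The optimal saving is at most $1+o(1)$, while (2) allows a saving of $B\phi(\rho)$. Hence $(z^*-\underline z)/K\to\phi(\rho)$ as $B\to\infty$.

**Example 2** (the gap of the relaxation). Take $tB$ facilities. For every $t$-subset, create one user who prefers exactly that subset, and give all users equal demand. Setting $y_j=1/t$, and $x_{ij}=1/t$ on preferred pairs, shows that $z_R=\underline z$. As $B\to\infty$, any $B$ facilities meet a fraction $1-(1-1/t)^t+o(1)$ of the subsets. Letting $t\to\infty$ and arguing as in Theorem 1 gives $z^*-z_R\ge(\Delta(\rho)-o(1))K$. Thus the constant $\Delta(\rho)$ is exact for model (4) without any complexity assumption.

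**Example 3** (independent rounding). Take $B$ groups of $t$ facilities. Each group is preferred by its own users, whose total load is $\rho$. The uniform solution with $y_j=1/t$ is optimal for model (4). Under independent rounding, the number $N$ of open facilities in a group tends to a Poisson variable of mean one as $t\to\infty$. For $N\ge1$, the best saving in the group is $2\rho-\rho^2/N$. The expected saving per group therefore tends to

$$2\alpha\rho-\Gamma(1)\rho^2=\phi(\alpha\rho)-(0.0852\ldots)\rho^2.$$

So independent rounding misses the threshold even when the users are then assigned optimally.

Table 1 evaluates these expressions. It also lists the loss allowed by the classical greedy guarantee [14], which applies to $F$ by Lemma 5. At $\rho=1/2$, the last three columns correspond to open-facility cost ratios of $2.104$, $1.956$ and $1.871$.

| $\rho$ | Analytical bound, $\phi(\rho)$ | Greedy guarantee, $\phi(\rho)/e$ | Independent rounding, Example 3 | Optimal, $\Delta(\rho)$ |
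|---|---|---|---|---|
| 0.2 | 0.360 | 0.132 | 0.127 | 0.123 |
| 0.3 | 0.510 | 0.188 | 0.174 | 0.167 |
| 0.4 | 0.640 | 0.235 | 0.212 | 0.198 |
| 0.5 | 0.750 | 0.276 | 0.239 | 0.218 |

Table 1: Additive errors divided by $K$, for equal capacities, in the limit of small users and large $B$.

## 6. Conclusions

For small users, large budgets and load factors up to one half, under condition (3), no polynomial-time lower bound has a better worst-case additive error than the perspective relaxation, unless P = NP. With equal capacities, that error can be read from the formula of Schmitt and Singh by replacing $D$ with $(1-1/e)D$.

The relaxation is as large as the original model, so it lacks the memory advantage of the analytical bound. The hard instances do not fix the ratio $B/|J|$ or impose geographic structure, and such restrictions may allow smaller errors. For $\rho>1/2$, Theorems 1 and 2 differ by $\beta(\rho-1/2)^2K$ in the limit, and we have not determined the threshold there. It also remains open for users whose loads are comparable to the capacities.
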